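\documentclass[12pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,mathtools,enumitem,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\Ko}{\mathbf K}
\newcommand{\enc}{\mathbf E}
\newcommand{\dec}{\mathbf D}
\newcommand{\fit}{\mathcal F}
\newcommand{\reg}{\mathcal R}
\newcommand{\loss}{\mathcal L}
\newcommand{\Oo}{\mathcal O}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\set}{\{}{\}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
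\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Deep synthesis regularization can fail\\ with exactly trained networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep synthesis regularization (DESYRE) solves inverse problems by $\ell^1$-regularization of the input of a learned decoder. Its convergence theory assumes that the decoders approach a limit faster than $\sqrt\al$, where $\al$ is the regularization parameter. Its training strategy uses the same $\al$ as penalty weight. We show that these two ingredients can be incompatible, even if training is solved to global optimality. We consider a linear convolutional encoder, a bias-free convolutional ReLU decoder of any width, and almost any training set of positive images that outnumber the parameters. With one code channel, the decoders converge no faster than $\al^{1/(2N-1)}$, where $N=L+1$ for $L$ layers of $3\times3$ filters and $N=2^L$ for dyadically dilated filters. In the dyadic case with $L\ge2$ we construct a forward operator for which all other hypotheses of the theory hold, yet DESYRE converges to a solution that is not $\ell^1$-minimizing. This persists for any number of code channels if the decoder has enough pointwise layers and the images have low intensity. Conversely, for every ReLU architecture with $H$ layers and $P$ parameters that can reproduce its training set, suitable minimizers for the penalty weight $\al^M$, with $M=(2H)^{\Oo(P)}$, converge as fast as the theory requires. In our example the linear convergence rate can require $M\ge 2^{P/2}-1$.
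\end{abstract}

\section{Introduction}

In many imaging tasks an image $u\in\U$ is accessible only through indirect measurements
\begin{equation}\label{eq:ip}
v_\delta=\Ko u+z_\delta\,,\qquad \norm{z_\delta}\le\delta\,,
\end{equation}
where $\Ko\colon\U\to\V$ is linear. If $\Ko$ has a kernel, prior information has to decide between the solutions. Learned regularization extracts this information from training images. A guarantee for such a method therefore depends on two things: a theorem about networks with certain properties, and a training procedure that delivers these properties. This paper concerns the second one. All spaces are finite dimensional.

\subsection{Deep synthesis regularization}

Obmann, Schwab and Haltmeier \cite{desyre} approach \eqref{eq:ip} by deep synthesis regularization (DESYRE),
\begin{equation}\label{eq:desyre}
\xi_{\al,\delta}\in\argmin_\xi\Bigl\{\norm{\Ko\dec_\tau(\xi)-v_\delta}^2+\al\norm{\xi}_1\Bigr\}\,,
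\qquad u_{\al,\delta}\coloneqq\dec_\tau(\xi_{\al,\delta})\,.
\end{equation}
Here $\dec_\tau\colon\R^\Lambda\to\U$ is a decoder and $\xi$ is called a code. We use unit weights in the $\ell^1$-norm. In \cite{desyre} the decoder is indexed by $\al$. We give it its own index $\tau$ in order to study the coupling. The decoders approximate a limit $\dec$ with error
\begin{equation*}
\Delta_\rho(\tau)\coloneqq\sup_{\norm\xi\le\rho}\norm{\dec_\tau(\xi)-\dec(\xi)}\,.
\end{equation*}
We use the following form of Theorems 2.4, 2.5 and 2.9 of \cite{desyre}. The last of these is phrased with $\Delta_\rho\asymp\delta$, but only the upper bound enters its proof.

\begin{theorem}[Convergence and rates, \cite{desyre}]\label{thm:osh}
Let the $\dec_\tau$ be uniformly Lipschitz. Let $\xi^\dag$ be the unique $\ell^1$-minimizing solution of $\Ko\dec(\xi)=v$, set $u^\dag\coloneqq\dec(\xi^\dag)$, and let $\norm{v_\delta-v}\le\delta$.
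\begin{enumerate}[label=(\alph*)]
\item If $\al\to0$, $\delta^2/\al\to0$ and $\Delta_\rho(\tau)^2/\al\to0$ for all $\rho$, then $\xi_{\al,\delta}\to\xi^\dag$ and $u_{\al,\delta}\to u^\dag$.
\item Suppose that there are $C_1,C_2>0$ with
\begin{equation}\label{eq:vi}
\forall\xi\colon\quad\norm\xi_1-\norm{\xi^\dag}_1\ge C_1\norm{\xi-\xi^\dag}-C_2\norm{\Ko\dec(\xi)-v}\,.
\end{equation}
If $\al\asymp\delta\to0$ and $\Delta_\rho(\tau)=\Oo(\delta)$ for all $\rho$, then both errors are $\Oo(\delta)$.
\end{enumerate}
\end{theorem}

\subsection{Trained networks}

The decoder is learned together with an encoder $\enc_\eta$ from images $u_1,\dots,u_m$. For parameters $\omega=(\theta,\eta)\in\R^P$ and fixed $\beta,\gamma>0$ let
\begin{align*}
\fit(\omega)&\coloneqq\frac1m\sum_{i=1}^m\norm{\dec_\theta(\enc_\eta u_i)-u_i}^2\,,\\
\reg(\omega)&\coloneqq\frac1m\sum_{i=1}^m\norm{\enc_\eta u_i}_1+\beta\norm\theta^2+\gamma\norm\eta^2\,.
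\end{align*}
The goal in \cite[Section 3]{desyre} is to minimize $\reg$ subject to $\fit=0$. This problem is relaxed to
\begin{equation}\label{eq:train}
\omega_\tau=(\theta_\tau,\eta_\tau)\in\argmin\loss_\tau\,,\qquad\loss_\tau\coloneqq\fit+\tau\reg\,,
\end{equation}
where $\tau=\al$ is the parameter in \eqref{eq:desyre}. From now on $\dec_\tau\coloneqq\dec_{\theta_\tau}$ and $\enc_\tau\coloneqq\enc_{\eta_\tau}$. Whether these decoders satisfy the conditions on $\Delta_\rho$ is not examined in \cite{desyre}, whose experiments use one fixed network.

Similar approximation conditions are hypotheses in the analysis of discretized NETT regularization \cite{antholzer}. The statistical error of a learned linear synthesis operator is studied in \cite{alberti}. For vanishing weight decay, trained ReLU networks converge along subsequences to minimum norm interpolants \cite{hernandez}. Problem \eqref{eq:train} is a quadratic penalty method. It converges at the rate $\Oo(\tau)$ for smooth non-degenerate problems \cite{polyak}, which is what Theorem~\ref{thm:osh} needs. Degenerate constraints can make it slower; see \cite{avakov} for further estimates. Exponentially small exponents are known for the central path of specially constructed semidefinite programs \cite{basu}. We are not aware of earlier lower bounds of this kind for globally trained networks on generic data.

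\subsection{Limits of the convergence theory}

Our lower bounds concern a linear convolutional encoder and a bias-free convolutional ReLU decoder with arbitrary hidden widths. They hold for all $\beta,\gamma>0$, for almost every training set of $m>P$ positive images, and for every choice of global minimizers.

First, for one code channel we prove $\Delta_\rho(\tau)\gtrsim\tau^{1/(2N-1)}$, where $N\ge2$ depends only on the filter supports (Theorem~\ref{thm:slow}). Thus the hypothesis of Theorem~\ref{thm:osh}(a) is violated for $\tau=\al$, already for plain $3\times3$ filters. The mechanism is simple. Let $S$ be the shift by one pixel. The encoder $\Id-aS$ lowers the $\ell^1$-norm of a positive image by an amount of order $a$. It has no local inverse, but a truncated Neumann series inverts it up to $a^N$. Training balances the loss $a^{2N}$ against the gain $\tau a$. The work lies in showing that no other network does better.

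Second, the conclusion of Theorem~\ref{thm:osh} fails as well. For one-dimensional dyadic filters, the trained decoder follows an isolated bright pixel by an echo of size at least $\tau^{1/(2N-1)}$, up to a constant. If the echo is measured, DESYRE moves the bright pixel elsewhere (Theorem~\ref{thm:wrong}). This happens although the decoders converge, $\xi^\dag$ has a single non-zero entry, \eqref{eq:vi} holds and the data are exact. Redundant codes are covered under a condition on depth and image intensity.

Third, we estimate how small $\tau$ has to be. For dyadic networks of width one, the threshold for convergence in our example is $\tau\asymp\al^{N-1/2}$. For $\al\asymp\delta$ the linear rate holds exactly if $\tau=\Oo(\delta^{2N-1})$, and $2N-1$ can equal $2^{P/2}-1$ (Corollary~\ref{cor:sharp}). For every ReLU architecture with $H$ layers that reproduces its training set, an exponent $(2H)^{\Oo(P)}$ suffices for suitably chosen minimizers (Theorem~\ref{thm:upper}).

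None of this contradicts the theorems in \cite{desyre}. It shows that their assumption on $\Delta_\rho$ can neither be derived from the training strategy nor be omitted for trained networks.

\subsection{Outline}

Section~\ref{sec:conv} contains the general upper bound. In Section~\ref{sec:learned} we prove slow convergence of trained convolutional decoders. The failure of DESYRE and the sharp thresholds are derived in Section~\ref{sec:example}. Section~\ref{sec:outlook} collects open questions. Matrices carry the Frobenius norm, and $\sigma\coloneqq\max\set{\,\cdot\,,0}$ acts entrywise. Unless stated otherwise, implied constants may depend on the architecture, on $\beta,\gamma,\rho$ and on the training set.

\section{Convergence analysis}\label{sec:conv}

In this section we show that the hypotheses on $\Delta_\rho$ can always be met by taking $\tau$ as a large power of $\al$.

\subsection{Well-posedness}

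\begin{assumption}[ReLU encoder-decoder pair]\label{ass:relu}\hfill
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $\enc_\eta$ and $\dec_\theta$ are compositions of altogether $H\ge2$ affine maps and of maps that apply $\sigma$ to some coordinates;
\item The coefficients of the affine maps are affine in $\eta$ and $\theta$, respectively;
\item There is $\bar\omega\in\R^P$ with $\fit(\bar\omega)=0$.
\end{enumerate}
\end{assumption}

This allows biases, shared weights, fixed filters and skip connections. The loss is continuous and coercive, so minimizers exist. Comparison with $\bar\omega$ gives
\begin{equation}\label{eq:apriori}
\forall\tau>0\colon\quad\fit(\omega_\tau)\le\tau\reg(\bar\omega)\,,\qquad\reg(\omega_\tau)\le\reg(\bar\omega)\,.
\end{equation}
Hence the $\omega_\tau$ are bounded and the $\dec_\tau$ are uniformly Lipschitz. Every accumulation point for $\tau\to0$ minimizes $\reg$ subject to $\fit=0$.

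\subsection{Convergence rates}

We adapt the approach used in \cite{basu} for the central path, and need two facts from \cite[Theorem 14.16 and Section 3.3]{bpr}. Eliminating one block of $n$ quantifiers from a formula with polynomials of degree at most $p\ge2$ yields polynomials of degree at most $p^{\Oo(n)}$, with an absolute implied constant. A non-negative semialgebraic function that tends to zero as $\tau\downarrow0$ either vanishes near zero or is asymptotic to $C\tau^\la$ for some $C,\la>0$.

\begin{theorem}[Sufficient exponent]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let Assumption~\ref{ass:relu} hold, set $M\coloneqq(2H)^{C_0P}$, and let $\omega^*=(\theta^*,\eta^*)$ be an accumulation point of minimizers for $\tau\to0$. Then the minimizers can be chosen such that, with $\dec=\dec_{\theta^*}$,
\begin{equation*}
\forall\rho>0\colon\quad\norm{\omega_\tau-\omega^*}+\Delta_\rho(\tau)=\Oo(\tau^{1/M})\,.
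\end{equation*}
In particular, $\tau=\al^M$ satisfies both conditions on $\Delta_\rho$ in Theorem~\ref{thm:osh}.
\end{theorem}

\begin{proof}
Let $h(\tau)$ be the squared distance from $\omega^*$ to $\argmin\loss_\tau$, and consider
\begin{equation*}
X\coloneqq\set{(\tau,y,z)\mid\exists\omega\colon\loss_\tau(\omega)\le y,\ \norm{\omega-\omega^*}^2\le z}\,.
\end{equation*}
Fix the signs of all arguments of $\sigma$ and of all code entries on the training set. This fixes a set of parameters defined by inequalities of degree at most $H$, on which the loss is a polynomial in $(\tau,\omega)$ of degree at most $2H$. There are finitely many choices of signs. Therefore $X$ has a quantifier-free description of degree $(2H)^{\Oo(P)}$.

For $\tau>0$ we have $z\ge h(\tau)$ if and only if
\begin{equation*}
\forall y,z'\colon\quad(\tau,y,z')\in X\ \Rightarrow\ (\tau,y,z)\in X\,.
\end{equation*}
Eliminating these two variables describes the epigraph of $h$ by finitely many non-zero polynomials of degree at most $M/2$, if $C_0$ is large enough. At each boundary point $(\tau,h(\tau))$ one of them vanishes.

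The function $h$ is semialgebraic, hence monotone near zero, and its lower limit is zero. So either $h=0$ near zero or $h(\tau)\sim C\tau^\la$. In the second case one of the polynomials contains two different monomials $\tau^iz^j$ and $\tau^{i'}z^{j'}$ with $i+\la j=i'+\la j'$. Otherwise none of them could vanish at $(\tau,h(\tau))$ for small $\tau$. This gives $\la\ge2/M$. Now choose $\omega_\tau$ nearest to $\omega^*$ and use that $(\theta,\xi)\mapsto\dec_\theta(\xi)$ is locally Lipschitz.
\end{proof}

\section{Learned convolutional synthesis operator}\label{sec:learned}

We now introduce the networks for the lower bounds and show that training converges slowly for them.

\subsection{Convolutional encoder-decoder pair}

Let $G\coloneqq(\Z/d\Z)^q$ and $\U\coloneqq\R^G$. We write $u[x]$ for the value at the pixel $x$ and $(S^ju)[x]\coloneqq u[x-j]$. We identify $\Z$ with the first axis of $\Z^q$. Let $T_0,\dots,T_L\subset\Z^q$ be finite filter supports, and let $n_0=1,n_1,\dots,n_L$ be channel numbers. Codes have $n_L$ channels. Define
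\begin{equation*}
\enc_\eta\coloneqq\sum_{j\in T_0}\eta_jS^j\,,\qquad
\dec_\theta\coloneqq A_1\circ\sigma\circ A_2\circ\dots\circ\sigma\circ A_L\,,\qquad
A_l\coloneqq\sum_{j\in T_l}\theta_{l,j}S^j\,.
\end{equation*}
All entries of $\eta_j\in\R^{n_L}$ and $\theta_{l,j}\in\R^{n_{l-1}\times n_l}$ are trained. The decoders are positively homogeneous and commute with shifts.

\begin{assumption}[Filters and training set]\label{ass:cnn}\hfill
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item\label{c1} Distinct elements of $T_0+\dots+T_L$ are distinct modulo $d$;
\item\label{c2} $\set{0,1}\subset T_0$, and for some $N\ge2$ there is a factorization
\[1+z+\dots+z^{N-1}=\prod_{l=1}^Lz^{j_l}f_l(z)\]
with $j_l\in\Z$ and real polynomials $f_l$, such that $f_l(0)=1$ and all exponents occurring in $z^{j_l}f_l(z)$ belong to $T_l$;
\item\label{c3} $m>P$, all $u_i[x]$ are positive, and $(u_1,\dots,u_m)$ lies outside the null set of Lemma~\ref{lem:generic}.
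\end{enumerate}
\end{assumption}

\begin{example}\label{ex:filters}
Conditions \ref{c1} and \ref{c2} hold in the following cases.
\begin{enumerate}[label=(\alph*)]
\item Plain filters: $q=2$, $T_l=\set{-1,0,1}^2$ for all $l$, $d\ge2L+3$ and $N=L+1$. Indeed, $1+\dots+z^L$ is a product of $\lfloor L/2\rfloor$ real quadratics and, for odd $L$, the factor $1+z$. Use $j_l=-1$ for each quadratic and pair it with a layer having $f_l=1$ and $j_l=1$.
\item\label{ex:dyadic} Dyadic filters: $q=1$, $T_0=\set{0,1}$, $T_l=\set{0,2^{l-1}}$ for $1\le l\le k$, $T_l=\set0$ for $k<l\le L$, $N=2^k$ and $d\ge N+2$. Use $f_l=1+z^{2^{l-1}}$ for $l\le k$, $f_l=1$ otherwise, and $j_l=0$.
\end{enumerate}
\end{example}

Throughout the rest of the paper we use the abbreviations
\begin{equation*}
t\coloneqq\tau^{1/(2N-1)}\,,\qquad\mu\coloneqq\frac1m\sum_{i=1}^m\norm{u_i}_1\,,\qquad\phi(c)\coloneqq\mu c+\gamma c^2+\beta Lc^{-2/L}\,.
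\end{equation*}
Note that $\sqrt\tau=o(t)$. Since $\phi''\ge2\gamma$, the coercive function $\phi$ has a unique minimizer $c_*$ in $(0,\infty)$. It satisfies
\begin{equation}\label{eq:cstar}
\mu c_*+2\gamma c_*^2=2\beta c_*^{-2/L}\,.
\end{equation}

\subsection{Network training}

A pattern $\pi=(\Pi_1,\dots,\Pi_{L-1})$ is a tuple of diagonal matrices with entries in $\set{0,1}$. Set
\begin{equation*}
J_\pi(\theta)\coloneqq A_1\Pi_1A_2\cdots\Pi_{L-1}A_L\,,\qquad F_\pi(\omega)\coloneqq J_\pi(\theta)\enc_\eta-\Id\,.
\end{equation*}
We call $\pi$ admissible for $(\theta,\xi)$ if, in the evaluation of $J_\pi(\theta)\xi$, each $\Pi_l$ has the same effect as $\sigma$. Then $\dec_\theta(\xi)=J_\pi(\theta)\xi$. Admissible patterns always exist, and admissibility is a closed condition on $(\theta,\xi)$.

The first lemma rules out memorization: if a network nearly reproduces a generic training set, then one of its linear pieces is nearly the identity. The dimension count is of the type used in \cite{sontag}.

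\begin{lemma}[Generic training sets]\label{lem:generic}
Let \ref{c1} hold and $m>P$. For all $(u_1,\dots,u_m)$ outside a Lebesgue null set that depends only on the architecture, the following hold:
\begin{enumerate}[label=(\alph*)]
\item For each $i$, the shifts $S^ju_i$ with $j\in T_0$ are linearly independent.
\item There is $\kappa>0$ such that for all $\omega$ and all patterns $\pi_1,\dots,\pi_m$,
\[\max_i\norm{F_{\pi_i}(\omega)u_i}\ge\kappa\min_i\norm{F_{\pi_i}(\omega)}\,.\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Gram determinant in (a) is a polynomial in $u_i$ that equals one at a unit impulse. So it vanishes only on a null set.

For (b) it suffices to treat one of the finitely many tuples of patterns. Let $Z$ be the closure of the set of tuples $(F_{\pi_i}(\omega)/\norm{F_{\pi_i}(\omega)})_{i\le m}$, where $\omega$ ranges over the parameters for which no denominator vanishes. Semialgebraic maps and closures do not increase the dimension \cite[Section 2.8]{bcr}. Thus $Z$ is compact and semialgebraic, of dimension at most $P$. For each $(F_i)_i\in Z$, the training sets with $F_iu_i=0$ for all $i$ form a subspace of codimension at least $m$. The union of these subspaces is semialgebraic of dimension at most $P+m\abs G-m<m\abs G$, hence null. Outside this union, $\max_i\norm{F_iu_i}$ has a positive lower bound $\kappa$ on $Z$.
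\end{proof}

\begin{lemma}[Gain from inexact reconstruction]\label{lem:gain}
Let Assumption~\ref{ass:cnn} hold. There is $\bar\omega$ with $\fit(\bar\omega)=0$ and $\reg(\bar\omega)=\phi(c_*)$. Moreover, there is $c_0>0$ such that for small $\tau$,
\begin{equation}\label{eq:gain}
\fit(\omega_\tau)/\tau+\reg(\omega_\tau)\le\phi(c_*)-c_0t\,.
\end{equation}
\end{lemma}

\begin{proof}
Use only the first channel of each layer, and take
\[\enc_\eta=c_*(\Id-aS)\,,\qquad A_l=c_*^{-1/L}S^{j_l}f_l(aS)\,.\]
For small $a\ge0$, this channel is positive in every layer for every training image. Hence $\dec_\theta(\enc_\eta u_i)=u_i-a^NS^Nu_i$ and $\norm{\enc_\eta u_i}_1=c_*(1-a)\norm{u_i}_1$. With $C\coloneqq\frac1m\sum_i\norm{u_i}^2$ this gives
\[\fit=Ca^{2N}\,,\qquad\reg=\phi(c_*)-\mu c_*a+\Oo(a^2)\,.\]
The choice $a=0$ yields $\bar\omega$. For $a=\eps t$ we get $\fit/\tau=C\eps^{2N}t$, and a small fixed $\eps$ yields \eqref{eq:gain}.
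\end{proof}

In particular, \eqref{eq:apriori} holds. Apply Lemma~\ref{lem:generic}(b) to admissible patterns for the training codes. We obtain an index $i$ and a pattern $\pi$, admissible for $(\theta_\tau,\enc_\tau u_i)$, such that $J\coloneqq J_\pi(\theta_\tau)$ satisfies
\begin{equation}\label{eq:good}
\norm{J\enc_\tau-\Id}\le r\coloneqq\sqrt{m\fit(\omega_\tau)}/\kappa=\Oo(\sqrt\tau)\,.
\end{equation}

\subsection{Slow convergence}

The next proof bounds the parameter norm by a Jacobian determinant. This idea is due to \cite{jacot,wen}.

\begin{theorem}[Lower bound for trained decoders]\label{thm:slow}
Let Assumption~\ref{ass:cnn} hold and $n_L=1$. For every choice of minimizers in \eqref{eq:train}, every map $\dec$ and every $\rho>0$,
\begin{equation*}
\liminf_{\tau\to0}\ \tau^{-1/(2N-1)}\Delta_\rho(\tau)>0\,.
\end{equation*}
In particular, $\Delta_\rho(\al)^2/\al\to\infty$ as $\al\to0$.
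\end{theorem}

\begin{proof}
Assume that $\Delta_\rho(\tau)=o(t)$ along a sequence $\tau\to0$. We may assume $\omega_\tau\to\omega^*=(\theta^*,\eta^*)$. Then $\fit(\omega^*)=0$, and $\dec=\dec_{\theta^*}$ on the ball of radius $\rho$. Write $\enc\coloneqq\enc_{\eta^*}$ and $\xi_i\coloneqq\enc u_i$. By homogeneity,
\begin{equation}\label{eq:contra}
\forall i\colon\quad\norm{\dec_\tau(\xi_i)-u_i}=o(t)\,.
\end{equation}

\emph{Step 1: The limit encoder is a multiple of a shift.}
Every pattern admissible for $(\theta^*,\xi_i)$ satisfies $F_\pi(\omega^*)u_i=0$. If for each $i$ one of them had $F_\pi(\omega^*)\ne0$, this would contradict Lemma~\ref{lem:generic}(b). So there is $i_0$ such that $J_\pi(\theta^*)\enc=\Id$ for all $\pi$ admissible for $(\theta^*,\xi_{i_0})$. Take such a $\pi$ and let $g_j\coloneqq J_\pi(\theta^*)[0,-j]$ for $j\in T_1+\dots+T_L$. All other entries of this row vanish. By \ref{c1}, we obtain the identity $(\sum_jg_jz^j)(\sum_j\eta_j^*z^j)=1$ of Laurent polynomials. Invertible Laurent polynomials are monomials. Hence $\enc=\pm cS^j$ for some $j$ and $c>0$.

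\emph{Step 2: The encoders converge slowly.}
Let $n\coloneqq\abs G$. The product of the $n$ largest singular values of a matrix is the operator norm of its $n$-th exterior power, so it is submultiplicative. For $\Pi_l$ it is at most one. For $A_l$ it is at most $(\norm{A_l}^2/n)^{n/2}=\norm{\theta_l}^n$, where $\theta_l\coloneqq(\theta_{l,j})_j$. Using the arithmetic-geometric mean inequality once more, we get
\[\norm\theta^2\ge L\abs{\det J_\pi(\theta)}^{2/(nL)}\qquad\text{for all $\theta$ and $\pi$}\,.\]
Let $\eps\coloneqq\norm{\eta_\tau-\eta^*}$. The matrix in \eqref{eq:good} has $\abs{\det J}=c^{-n}+\Oo(\eps+\sqrt\tau)$. The two encoder terms of $\reg(\omega_\tau)$ sum to $\mu c+\gamma c^2+\Oo(\eps)$. Therefore
\[\reg(\omega_\tau)\ge\phi(c)-\Oo(\eps+\sqrt\tau)\ge\phi(c_*)-\Oo(\eps+\sqrt\tau)\,.\]
Together with \eqref{eq:gain} and $\sqrt\tau=o(t)$, this shows $\eps\gtrsim t$.

\emph{Step 3: The decoders converge slowly.}
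Consider the segment from $\xi_{i_0}$ to $\enc_\tau u_{i_0}$. For small $\tau$, every pattern admissible for $\theta_\tau$ and a point of this segment is admissible for $(\theta^*,\xi_{i_0})$, by closedness. Since $\dec_\tau$ is continuous and piecewise linear, Step~1 gives
\[\dec_\tau(\enc_\tau u_{i_0})-\dec_\tau(\xi_{i_0})=(\enc^{-1}+o(1))(\enc_\tau-\enc)u_{i_0}\,.\]
By Lemma~\ref{lem:generic}(a) and Step~2, the right-hand side has norm $\gtrsim t$. By \eqref{eq:apriori} and \eqref{eq:contra}, the left-hand side is $o(t)$. This is a contradiction.
\end{proof}

\section{A counterexample to convergence}\label{sec:example}

Theorem~\ref{thm:slow} shows that a sufficient condition is violated. In this section we show that the reconstructions themselves fail.

\subsection{Dyadic networks}

\begin{assumption}[Dyadic networks]\label{ass:dyadic}
Assumption~\ref{ass:cnn} holds with the filters of Example~\ref{ex:filters}\ref{ex:dyadic}, where $k\ge2$, and one of the following is satisfied:
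\begin{enumerate}[label=(D\arabic*),leftmargin=3em]
\item\label{d1} $n_L=1$;
\item\label{d2} $n_L$ is arbitrary, $L\ge k+2N$ and $\mu\le\mu_0$.
\end{enumerate}
Here $\mu_0\in(0,1]$ depends only on $L,\beta,\gamma$ and is chosen in the proof of Proposition~\ref{prop:trained}.
\end{assumption}

Write $A_l=W_l+Q_lS^{2^{l-1}}$, with $Q_l=0$ for $l>k$. The value $\dec_\theta(\xi)[x]$ depends only on $\xi[x],\dots,\xi[x-N+1]$. For $x=1$ these pixels form the window $I\coloneqq\set{2-N,\dots,1}$. We denote by $J[x,y]\in\R^{1\times n_L}$ the blocks of a matrix $J=J_\pi(\theta)$, and set $\norm\xi_\infty\coloneqq\max_x\norm{\xi[x]}$.

A wide decoder might use spare channels to treat impulses differently from training codes. The next lemma determines what this costs in weight decay. Part (a) is a rank one variant of the bottleneck structure found in \cite{jacot,wen}. The constant $1/2$ in part (c) is what allows arbitrary $\mu$ in case \ref{d1}.

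\begin{lemma}[Decoders of nearly minimal norm]\label{lem:rigid}
Let $\nu\in\R^{n_L}$ be a unit vector, let $\pi$ be admissible for $(\theta,\zeta)$, and let $J=J_\pi(\theta)$ satisfy $J[0,0]\nu=1$. Set $g\coloneqq J[1,0]\nu$. Then $\norm\theta^2=L+s^2$ for some $s\ge0$, and:
\begin{enumerate}[label=(\alph*)]
\item Each $W_l$ is within distance $s$ of a rank one matrix, and $\norm{W_Lw}\le s\norm w$ for $w\perp\nu$.
\end{enumerate}
Assume in addition $s\le\eps$, $\norm{\zeta[0]-\nu}\le\eps$ and $\norm\zeta_\infty\le1+\eps$, where $\eps$ is small in terms of $L$. Then, with constants depending only on $L$:
\begin{enumerate}[label=(\alph*),start=2]
\item $\dec_\theta(\xi)[x]=\sigma(\inner{\nu,\xi[x]})+\Oo(s\norm\xi_\infty)$ for all $\xi$ and $x$.
\item If $\norm{\xi[0]-\nu}\le\eps$ and $\norm{\xi[x]}\le\eps$ for $x\in I\setminus\set0$, then
\[\dec_\theta(\xi)[1]\ge g-s^2/2-\Oo\bigl(\eps(\abs g+s^2)\bigr)\,.\]
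\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $\Pi_l$ denotes the block of the pattern at the pixel $0$, and $\Pi_0\coloneqq1$. Define $\nu_L\coloneqq\nu$ and $\nu_{l-1}\coloneqq\Pi_{l-1}W_l\nu_l$. Uniqueness of binary expansions gives $\nu_0=J[0,0]\nu=1$ and $g=Q_1\nu_1$.

(a) The numbers $\la_l\coloneqq\norm{\nu_{l-1}}/\norm{\nu_l}$ have product one. The matrix
\[B_l\coloneqq\nu_{l-1}\nu_l^\intercal/\norm{\nu_l}^2=\Pi_{l-1}W_l\,\nu_l\nu_l^\intercal/\norm{\nu_l}^2\]
is an orthogonal projection of $W_l$ and has norm $\la_l$. Since $\sum_l\log\la_l=0$ and $\la^2-1-2\log\la\ge(\la-1)^2$, we obtain
\begin{equation}\label{eq:budget}
s^2=\norm\theta^2-L\ge\sum_{l=1}^L\Bigl((\la_l-1)^2+\norm{W_l-B_l}^2+\norm{Q_l}^2\Bigr)\,.
\end{equation}
This proves (a). For small $s$ it also gives $\norm{\nu_l}=1+\Oo(s)$ and $W_l=\nu_{l-1}\nu_l^\intercal+\Oo(s)$.

(b) Let $y_l(\xi)$ be the input of $A_l$ in the evaluation of $\dec_\theta(\xi)$. By admissibility and downward induction,
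\[0\le y_l(\zeta)[0]=\inner{\nu,\zeta[0]}\nu_l+\Oo(s)\qquad\text{for }1\le l<L\,.\]
As $\inner{\nu,\zeta[0]}\ge1/2$, there are non-negative unit vectors $\bar\nu_l=\nu_l+\Oo(s)$ for these $l$. Put $\bar\nu_0\coloneqq1$ and $\bar\nu_L\coloneqq\nu$. Comparison with the network that has weights $\bar\nu_{l-1}\bar\nu_l^\intercal$ in place of $W_l$, and $Q_l=0$, yields (b) and
\begin{equation}\label{eq:hidden}
y_l(\xi)[x]=\sigma(\inner{\nu,\xi[x]})\bar\nu_l+\Oo(s\norm\xi_\infty)\qquad\text{for }1\le l<L\,.
\end{equation}
Here $\norm\xi_\infty$ may be restricted to the pixels on which $y_l(\xi)[x]$ depends.

(c) We have $\dec_\theta(\xi)[1]=W_1y_1(\xi)[1]+Q_1y_1(\xi)[0]$. The vector $y\coloneqq y_1(\xi)[1]\ge0$ depends only on pixels in $I\setminus\set0$. By \eqref{eq:hidden}, its component $y^\perp$ orthogonal to $\bar\nu_1$ is $\Oo(\eps s)$. Since $\inner{\bar\nu_1,y}\ge0$ and $W_1\bar\nu_1>0$,
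\begin{equation}\label{eq:first}
W_1y\ge(W_1-\bar\nu_1^\intercal)y^\perp\ge-\Oo(\eps s^2)\,.
\end{equation}

For the second term let $h\coloneqq W_2\nu_2$. Then $\Pi_1h=\nu_1$ and $h-\nu_1=(W_2-B_2)\nu_2$, so $W_2=h\nu_2^\intercal+\Oo(s)$. By \eqref{eq:hidden} if $L>2$, and by hypothesis if $L=2$, both $y_2(\xi)[0]$ and $y_2(\zeta)[0]$ equal $\nu_2+\Oo(\eps)$. Likewise, $y_2(\xi)[-2]=\Oo(\eps)$ and $\norm{y_2(\zeta)[-2]}\le1+\Oo(\eps)$. Hence there are scalars $\la,\la'=1+\Oo(\eps)$ with
\begin{align}
y_1(\xi)[0]&=\la\,\sigma(h)+\Oo(\eps s)\,,\label{eq:yxi}\\
0\le y_1(\zeta)[0]&=\la'\nu_1+\Pi_1Q_2\,y_2(\zeta)[-2]+\Oo(\eps s)\,.\label{eq:yzeta}
\end{align}
From \eqref{eq:yzeta} we get $\norm{\sigma(-\nu_1)}\le\norm{Q_2}+\Oo(\eps s)$. Consider $f\coloneqq\sigma(h)-\nu_1$. In the coordinates kept by $\Pi_1$ it equals $\sigma(-\nu_1)$. In the other coordinates it is bounded in modulus by $h-\nu_1$. Thus $\norm f^2\le\norm{Q_2}^2+\norm{W_2-B_2}^2+\Oo(\eps s^2)$, and \eqref{eq:budget} gives
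\[\abs{Q_1\sigma(h)-g}=\abs{Q_1f}\le\tfrac12\bigl(\norm{Q_1}^2+\norm f^2\bigr)\le\tfrac12s^2+\Oo(\eps s^2)\,.\]
Combining this with \eqref{eq:first} and \eqref{eq:yxi} proves (c).
\end{proof}

\subsection{Trained decoders}

Permuting the code channels or changing their signs affects neither the loss nor the reconstructed images in \eqref{eq:desyre}. We normalize the minimizers such that the first entry of $\eta_0$ equals the largest modulus of its entries. Let $e_x$ be the unit impulse at the pixel $x$, regarded either as an image or as a code supported in the first channel. Define
\begin{equation}\label{eq:limit}
\dec(\xi)[x]\coloneqq\sigma(\xi[x]_1)/c_*\,.
\end{equation}

\begin{proposition}[Limit decoder and echo]\label{prop:trained}
Let Assumption~\ref{ass:dyadic} hold. There are $\eps_1,c_1>0$ such that for small $\tau$ and all normalized minimizers the following hold:
\begin{enumerate}[label=(\alph*)]
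\item $\Delta_\rho(\tau)=\Oo(\sqrt t)$ for the map $\dec$ in \eqref{eq:limit}.
\item If $\norm{(\xi-e_0)[x]}\le\eps_1$ for all $x\in I$, then $\dec_\tau(\xi)[1]\ge c_1t$.
\item If $n_1=\dots=n_L=1$, then $\Delta_\rho(\tau)\asymp t$.
\end{enumerate}
\end{proposition}

\begin{proof}
We omit the index $\tau$ on the parameters. Take $i$, $\pi$, $J$ and $r$ from \eqref{eq:good}. After shifting $u_i$ and $\pi$, we may assume that $u_i$ attains its maximum at the pixel $0$. The entries of \eqref{eq:good} read
\begin{equation}\label{eq:entries}
\abs[\big]{J[x,y]\eta_0+J[x,y+1]\eta_1-\Id[x,y]}\le r\,,
\end{equation}
and $J[x,y]=0$ unless $x-y\in\set{0,\dots,N-1}$. In particular, $\abs{J[x,x]\eta_0-1}\le r$. As the parameters are bounded, $c\coloneqq\norm{\eta_0}\asymp1$. Write
\[\eta_0=c\nu\,,\qquad\eta_1=c(w-a\nu)\ \text{ with }w\perp\nu\,,\qquad b\coloneqq(J[0,0]\nu)^{1/L}\,.\]
Then $b^L=1/c+\Oo(r)$. Lemma~\ref{lem:rigid}(a) applies to $\theta/b$, so that $\norm\theta^2=b^2(L+s^2)$.

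\emph{Step 1: Energy estimate.}
Let $\chi\coloneqq\norm{\eta_0+\eta_1}_1-\norm{\eta_0+\eta_1}\ge0$. Summing each code channel over the pixels shows that the $\ell^1$-term of $\reg$ is at least $\mu\norm{\eta_0+\eta_1}_1\ge\mu c(1-a)+\mu\chi$. Hence
\[\reg(\omega_\tau)\ge\phi(c)-\mu ca+\mu\chi+\gamma c^2(a^2+\norm w^2)+\beta b^2s^2-\Oo(r)\,.\]
With \eqref{eq:gain} and $r=o(t)$ we obtain, for small $\tau$,
\begin{equation}\label{eq:energy}
\frac{\fit(\omega_\tau)}\tau+\gamma(c-c_*)^2+\mu\chi+\gamma c^2(a^2+\norm w^2)+\beta b^2s^2+\frac{c_0t}2\le\mu ca\,.
\end{equation}
In particular, $a\gtrsim t$.

\emph{Step 2: $a^N=\Oo(r)$.}
Put $g_{x,y}\coloneqq cJ[x,y]\nu$. Then $g_{x,x}=1+\Oo(r)$ and $g_{x,x-N}=0$. In case \ref{d1} we have $w=0$, and \eqref{eq:entries} gives inductively
\begin{equation}\label{eq:rec1}
g_{x,x-j}=a^j+\Oo(r)\qquad\text{for }0\le j\le N\,.
\end{equation}
The claim is the case $j=N$.

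Now assume \ref{d2}. We have $\reg(\omega_\tau)\le\phi(1)\le1+\gamma+\beta L$. Once $r\le1/2$, the parameters and the numbers $c^{\pm1}$, $b^{\pm1}$ are therefore bounded in terms of $L,\beta,\gamma$. Until the end of this step all constants depend only on these three numbers. By \eqref{eq:energy}, $s^2+\norm w^2=\Oo(\mu a)$.

The layers with $l>k$ act pointwise. Thus $J[x,y]=J'[x,y]M_y$, where $J'[x,y]$ is bounded and $M_y$ is the product of $W_{k+1},\dots,W_L$, interlaced with the blocks of $\pi$ at the pixel $y$. From $g_{y,y}\ge1/2$ we get $\norm{M_y\nu}\gtrsim1$. By Lemma~\ref{lem:rigid}(a), $\norm{M_yw}=\Oo(s\norm w)$, and each $W_l$ multiplies two-dimensional areas by at most $\Oo(s)$. The parallelogram spanned by $M_y\nu$ and $M_yw$ therefore has area $\Oo(s^{L-k})=\Oo(s^{2N})$. Projecting $M_yw$ onto $M_y\nu$ gives
\[M_yw=\la_yM_y\nu+\Oo\bigl((\mu a)^N\bigr)\,,\qquad\la_y=\Oo(s\norm w)=\Oo(\mu a)\,.\]
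With $a_y\coloneqq a-\la_y$ this means $J[x,y]\eta_1=-a_yg_{x,y}+\Oo((\mu a)^N)$. Now \eqref{eq:entries} gives inductively
\begin{equation}\label{eq:rec2}
g_{x,x-j}=a_xa_{x-1}\cdots a_{x-j+1}+\Oo\bigl(r+(\mu a)^N\bigr)\qquad\text{for }1\le j\le N\,.
\end{equation}
Choose $\mu_0$ so small that $\abs{\la_y}\le a/4$ and $s^2\le a$. The case $j=N$ yields $(3a/4)^N=\Oo(r+(\mu a)^N)$. After decreasing $\mu_0$ once more, $a^N=\Oo(r)$ follows.

\emph{Step 3: Proof of (a) and (b).}
By Step~2 and \eqref{eq:energy}, $a^{2N}=\Oo(\fit(\omega_\tau))=\Oo(\tau a)$. Thus $a\asymp t$ and $r=o(a)$. By \eqref{eq:energy} again, $s^2$, $\norm w^2$, $(c-c_*)^2$ and $\chi$ are $\Oo(t)$. It follows that $\eta_1=\Oo(\sqrt t)$ and $\norm\nu_1=1+\Oo(\sqrt t)$. By our normalization, the first entry of the unit vector $\nu$ is at least $1/\norm\nu_1$. Hence $\nu=(1,0,\dots,0)^\intercal+\Oo(\sqrt t)$.

The code $\zeta\coloneqq\enc_\tau u_i/(c\,u_i[0])$ satisfies $\zeta[x]=\nu\,u_i[x]/u_i[0]+\Oo(\sqrt t)$, and $\pi$ is admissible for $(\theta/b,\zeta)$. For any small fixed $\eps$, the additional hypotheses of Lemma~\ref{lem:rigid} thus hold for small $\tau$. Since $\dec_\tau=b^L\dec_{\theta/b}$, part (b) of the lemma proves (a).

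The number $g$ of the lemma is $g_{1,0}/g_{0,0}$. In case \ref{d1}, \eqref{eq:rec1} gives $g=a+o(a)$, while \eqref{eq:energy} and \eqref{eq:cstar} give
\[\frac{s^2}{2a}\le\frac{\mu c}{2\beta b^2}\to\frac{\mu c_*}{\mu c_*+2\gamma c_*^2}<1\,.\]
In case \ref{d2}, \eqref{eq:rec2} gives $\abs{g-a}\le a/4+o(a)$, and $s^2/2\le a/2$. In both cases $g-s^2/2\gtrsim a$ and $\abs g+s^2=\Oo(a)$. Lemma~\ref{lem:rigid}(c) with a sufficiently small fixed $\eps$ proves (b), with $\eps_1=\eps/2$.

\emph{Step 4: Proof of (c).}
The lower bound follows from (b), homogeneity and $\dec(e_0)[1]=0$. For the upper bound, note that all weights are scalars. Since $g_{x,x}\ne0$ for all $x$, every $\Pi_l$ is the identity. Hence $Q_l/W_l=g_{x,x-2^{l-1}}/g_{x,x}=\Oo(t)$ for $l\le k$, by \eqref{eq:rec1}. Moreover, $\dec_\tau(e_0)[0]>0$ by (a), which forces all $W_l$ to be positive. So $\dec_\tau(\xi)=\sigma(\xi)/c+\Oo(t\norm\xi)$.

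It remains to show $c=c_*+\Oo(t)$. The substitution $(\theta,\eta)\mapsto(\la^{-1/L}\theta,\la\eta)$ leaves $\fit$ unchanged. As the training codes are positive for small $\tau$, it turns $\reg$ into
\[\la\mu c(1-a)+\la^2\gamma c^2(1+a^2)+\la^{-2/L}\beta b^2(L+s^2)\,.\]
The derivative vanishes at $\la=1$. This gives $c\,\phi'(c)=\Oo(t)$, and $\phi''\ge2\gamma$ completes the proof.
\end{proof}

\subsection{Reconstruction results}

Fix $0<\eps<\eps_1$ and let $B\coloneqq\set{-N,\dots,0}$. Our forward operator records every pixel outside $B$ and one weighted sum of the two end pixels of $B$:
\begin{equation}\label{eq:K}
\Ko u\coloneqq\Bigl((1+\eps)\,u[0]+u[-N],\ (u[x])_{x\notin B}\Bigr)\,.
\end{equation}
Since $d\ge N+2$, we have $1\notin B$ and $-N\notin I$. The two images
\[u^\dag\coloneqq e_0\,,\qquad u^\ddag\coloneqq(1+\eps)\,e_{-N}\]
have disjoint supports and the same data $v\coloneqq\Ko u^\dag$.

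\begin{theorem}[Convergence to the wrong solution]\label{thm:wrong}
Let Assumption~\ref{ass:dyadic} hold, and let $\dec$ and $\Ko$ be given by \eqref{eq:limit} and \eqref{eq:K}. Consider \eqref{eq:desyre} along a sequence with $\al\to0$, $\tau\to0$, $\delta^2/\al\to0$ and $\norm{v_\delta-v}\le\delta$, where $\delta=0$ is allowed. Then the following hold:
\begin{enumerate}[label=(\alph*)]
\item $\xi^\dag\coloneqq c_*e_0$ is the unique $\ell^1$-minimizing solution of $\Ko\dec(\xi)=v$. It satisfies \eqref{eq:vi} and $\dec(\xi^\dag)=u^\dag$.
\item If $\tau/\al^{N-1/2}\to\infty$, and in particular if $\tau=\al$, then $\xi_{\al,\delta}\to(1+\eps)c_*e_{-N}$ and $u_{\al,\delta}\to u^\ddag$.
\item In any case, $\norm{u_{\al,\delta}-u^\dag}\gtrsim\tau^{1/(2N-1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a code $\xi$ write $p\coloneqq\sigma(\xi[0]_1)$ and $p'\coloneqq\sigma(\xi[-N]_1)$.

(a) Let $\xi'\coloneqq\xi-pe_0$ and $R\coloneqq c_*\norm{\Ko\dec(\xi)-v}$. The first measurement gives $\abs{(1+\eps)(p-c_*)+p'}\le R$. Hence $\abs{p-c_*}\le\norm{\xi'}_1/(1+\eps)+R$. Since $\norm\xi_1=p+\norm{\xi'}_1$, we get
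\[\norm\xi_1-c_*\ge\frac\eps{1+\eps}\norm{\xi'}_1-R\,,\qquad\norm{\xi-\xi^\dag}\le2\norm{\xi'}_1+R\,.\]
This proves \eqref{eq:vi} with $C_1=\eps/(2+2\eps)$ and $C_2=2c_*$, and thereby uniqueness.

For (b) and (c), note that $\dec_\tau(e_{-N})$ is supported in $\set{-N,\dots,-1}$. Its value at $-N$ tends to $1/c_*$ by Proposition~\ref{prop:trained}(a). So a code of the form $((1+\eps)c_*+o(1))e_{-N}$ reproduces $v$ exactly. Comparison with this code gives
\begin{equation}\label{eq:compare}
\norm{\Ko u_{\al,\delta}-v_\delta}^2/\al+\norm{\xi_{\al,\delta}}_1\le(1+\eps)c_*+o(1)\,.
\end{equation}
Thus the codes are bounded. Consider a subsequence with limit $\xi$. By \eqref{eq:compare} and Proposition~\ref{prop:trained}(a), we have $\Ko\dec(\xi)=v$ and
\[\norm\xi_1\le(1+\eps)c_*=(1+\eps)p+p'\,.\]
Consequently,
\begin{equation}\label{eq:rest}
\norm{\xi-pe_0-p'e_{-N}}_1\le\eps p\,.
\end{equation}
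If $p>0$, then \eqref{eq:rest} and $\eps<\eps_1$ show that Proposition~\ref{prop:trained}(b) eventually applies to $\xi_{\al,\delta}/p$. Along the subsequence we then have
\begin{equation}\label{eq:echo}
u_{\al,\delta}[1]\ge c_1\,p\,t\,.
\end{equation}

(b) The pixel $1$ is measured and its exact value is zero. So \eqref{eq:compare} gives $u_{\al,\delta}[1]=\Oo(\sqrt\al)$, which is $o(t)$ by hypothesis. By \eqref{eq:echo}, $p=0$. Then \eqref{eq:rest} shows that $\xi=(1+\eps)c_*e_{-N}$ is the only accumulation point.

(c) Otherwise the error is $o(t)$ along a subsequence on which the codes converge. The limit satisfies $\dec(\xi)=e_0$, so $p=c_*$. As $u^\dag[1]=0$, this contradicts \eqref{eq:echo}.
\end{proof}

\begin{corollary}[Parameter choice]\label{cor:sharp}
Let Assumption~\ref{ass:dyadic} hold and let $\Ko$ be given by \eqref{eq:K}.
\begin{enumerate}[label=(\alph*)]
\item If $\tau=\al$ and $v_\delta=v$, there is no sequence of parameters $\al>0$ along which $u_{\al,\delta}\to u^\dag$.
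\end{enumerate}
If moreover $n_1=\dots=n_L=1$, then along sequences as in Theorem~\ref{thm:wrong}:
\begin{enumerate}[label=(\alph*),start=2]
\item $u_{\al,\delta}\to u^\dag$ if $\tau/\al^{N-1/2}\to0$, and $u_{\al,\delta}\to u^\ddag$ if $\tau/\al^{N-1/2}\to\infty$.
\item For $\al\asymp\delta$, we have $\norm{u_{\al,\delta}-u^\dag}=\Oo(\delta)$ if and only if $\tau=\Oo(\delta^{2N-1})$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Differentiating the functional in \eqref{eq:desyre} along the ray through $\xi_{\al,\delta}$ gives
\[\al\norm{\xi_{\al,\delta}}_1=2\inner{v-\Ko u_{\al,\delta},\Ko u_{\al,\delta}}\,.\]
If $u_{\al,\delta}\to u^\dag$, the right-hand side tends to zero. The codes stay away from zero, because the decoders are uniformly Lipschitz and vanish at zero. Thus $\al\to0$, which contradicts Theorem~\ref{thm:wrong}(b).

In (b) and (c), the statements on convergence to $u^\dag$ and the sufficiency follow from Proposition~\ref{prop:trained}(c) and Theorem~\ref{thm:osh}. The remaining statements follow from Theorem~\ref{thm:wrong}(b) and (c).
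\end{proof}

\begin{remark}
Exact data are admissible at every noise level. Part (a) therefore excludes a posteriori rules for $\al$ as well as a priori rules. For width one and $L=k$ we have $P=2k+2$, $H=P/2$ and $2N-1=2^{P/2}-1$. Hence the exponent $M$ in Theorem~\ref{thm:upper}, which equals $P^{C_0P}$ in this case, cannot be replaced by any number below $2^{P/2}-1$. With four decoder layers and ten parameters in total, the linear rate already requires $\tau=\Oo(\delta^{31})$.
\end{remark}

\section{Summary and outlook}\label{sec:outlook}

We have analyzed DESYRE together with its training problem. For the convolutional networks of Theorem~\ref{thm:slow}, exact training with $\tau=\al$ violates the approximation hypothesis of the theory on almost every sufficiently large training set of positive images. For the dyadic networks of Section~\ref{sec:example} it can make the method converge to the wrong solution. Training with a separate parameter $\tau=\al^M$ repairs the theory, but $M$ may have to be exponential in the number of parameters.

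The lower bounds are asymptotic and use a linear encoder and bias-free decoders. They do not decide the behavior of the particular U-net in \cite{desyre}, and they do not affect the theory for one fixed decoder. Extending them to biases, non-linear encoders and redundant codes without condition \ref{d2} is open. So is the gap between $2^{P/2}-1$ and $(2H)^{\Oo(P)}$. On the constructive side, it would be useful to identify architectures or training losses for which $\Delta_\rho(\tau)=\Oo(\tau)$ can be proved.

\end{document}
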